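# On Strong Consistency of Model Selection for Classification with a Continuum of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a classification model $g$ by minimizing its empirical entropy plus $(k(g)/2)d(n)$, where $k(g)$ counts its free class probabilities and $d(n)=o(n)$. For finitely many candidates, Suzuki showed that $d(n)=2\xi\log\log n$, $\xi>1$, gives strong consistency. We remove the finiteness assumption. The classes are assumed independent given the attributes, with positive conditional probabilities expressed by one of the candidates.

We first bound the probability of overfitting for families whose states form a Vapnik–Chervonenkis class. We then find the minimum penalty, with its exact leading constant, for decision trees with real thresholds in any fixed dimension. Here the attributes are i.i.d. on a cube, with a density bounded away from zero and infinity. With $\beta$ classes, the critical $d(n)$ is $4\log\log n/(\beta-1)$ for trees that test no coordinate twice on a path, provided the true tree is not of the largest possible size. It is $\log n/(\beta-1)$ for all trees, with no bound on their size. In the latter family, $d(n)=\log n$ is strongly consistent if and only if $\beta\ge3$.

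Keywords: model selection, strong consistency, decision trees, Hannan–Quinn criterion, minimum description length, law of the iterated logarithm.

## 1 Introduction

We observe examples $z^n=(x_1,y_1)\cdots(x_n,y_n)$, with attributes $x_t\in X$ and classes $y_t$ in a finite set $Y$ of size $\beta\ge2$. A model $g$ is a partition of $X$ into finitely many states, and $m(g)+1$ denotes their number. A model is *true* if the conditional probability $P(\cdot|x)$ is constant on each of its states. Let $G$ be the family of candidates.

**Assumption 1** *Given the whole attribute sequence, the $y_t$ are independent with laws $P(\cdot|x_t)$. Some model in $G$ is true, and $p_0=\min_{x,y}P(y|x)>0$.*

Let $m^*$ be the least value of $m(g)$ over the true models in $G$. We call the true models attaining it *minimal*, and fix one of them, $g^*$. In place of the finiteness of $G$ required in [15], we only need

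**Assumption 2** *The states of the models in $G$ form a class of finite Vapnik–Chervonenkis (VC) dimension.*

For $A\subset X$, let $c_n[A]$ count the $t\le n$ with $x_t\in A$, and let $c_n[y,A]$ count those that also have $y_t=y$. Logarithms are natural.

**Assumption 3** *The selected model $\hat g_n$ is a minimizer over $G$ of*
$$L(g,z^n)=H(g,z^n)+\frac{k(g)}2d(n),\qquad H(g,z^n)=\sum_{s\in g}\sum_{y\in Y}c_n[y,s]\log\frac{c_n[s]}{c_n[y,s]},$$
*where $k(g)=(\beta-1)(m(g)+1)$ and $0\le d(n)=o(n)$.*

Each additional state thus costs
$$a(n)=\frac{\beta-1}{2}\,d(n).$$
We call the selection *strongly consistent* if, almost surely (a.s.), $m(\hat g_n)=m^*$ for all large $n$.

Our main candidates are decision trees on $X=(0,1]^r$. Every node $v$ has a box $B_v$, and the root has $X$. An internal node, or *split*, divides its box according to whether $x(j)\le t_v$. Here $j$ is a coordinate, and the real threshold $t_v$ is interior to the $j$-th side of $B_v$. The leaves are the states, so $m(g)$ is the number of splits.

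Let $G_\infty$ be the family of all finite trees. Let $G_1$ be the family of trees that test no coordinate twice on a path from the root. Both families are uncountable and satisfy Assumption 2. For the results on trees only, we add

**Assumption 4** *The attributes are i.i.d. with a law $\mu$ on $(0,1]^r$ whose density is bounded away from zero and infinity.*

Hannan and Quinn [10] found the penalty $2\xi\log\log n$ for autoregressions, and Suzuki [15, Theorem 3] carried it over to classification with finite $G$ (see also [16]). For Markov order estimation, Csiszár and Shields [6] proved the consistency of $d(n)=\log n$ with no bound on the order. Van Handel [17] obtained penalties of order $\log\log n$ under a logarithmic bound on the order.

The closest general result is that of Gassiat and van Handel [9]. They bound likelihood ratios almost surely over infinite families by means of local entropy, up to an unspecified constant factor. Such a factor leaves the critical penalty undetermined.

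For $r=1$, choosing a tree is a change-point problem. Yao [20] and Zheng, Eckley and Fearnhead [21] proved weak consistency for Gaussian data with penalties corresponding to $a(n)=\log n$ and $a(n)=(1+\epsilon)\log n$, respectively. In one dimension it is known that one spurious change gains order $\log\log n$ and that two gain order $\log n$ [7, 14, 18]. The constant in our result for $G_1$ has an analogue in Csáki's law for the normalized empirical distribution function [5]. In higher dimensions, the work on optimal trees that we know of, such as [4, 19], bounds the risk and does not identify the size of the tree.

In Section 2 we bound the error probability over an infinite family, with no constant factor lost in the exponent. In Section 3 we deduce a general almost sure bound, and then the main result. Together with the converse in Section 4, it gives the following critical values under Assumptions 1, 3 and 4:
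$$d(n)=\frac{4\log\log n}{\beta-1}\quad\text{for }G_1,\qquad\qquad d(n)=\frac{\log n}{\beta-1}\quad\text{for }G_\infty .$$
Multiplying either by a constant larger than one gives strong consistency, and multiplying by a constant smaller than one destroys it. For $G_1$ the converse requires $m^*<2^r-1$, since otherwise no larger candidate exists. Neither value depends on the dimension or on the true tree.

Two geometric facts lie behind this. Every tree that fits well must spend $m^*$ splits near the true boundaries (Lemma 3). The remaining splits can gain $\log n$ only in pairs (Lemma 4).

We do not determine the best coefficients of the second-order terms. We also do not treat attributes built from past classes, as in the Markov example of [15].

## 2 Error Probabilities over Infinite Families

In this section the attribute sequence is fixed and arbitrary. Put
$$\Lambda_n(g)=-\sum_{t\le n}\log P(y_t|x_t)-H(g,z^n).$$
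This is the maximized log-likelihood ratio of $g$ against the truth. Since $\Lambda_n(g^*)\ge0$,
$$\Lambda_n(\hat g_n)\ge (m(\hat g_n)-m^*)\,a(n).\tag{1}$$

Fix a finite partition $\mathcal B$ of $X$ into *blocks*, on each of which $P(\cdot|x)$ is constant. The *cells* of $g$ are the intersections of its states with the blocks.

Let $I$ be a finite set of indices whose classes share the true law $p$, and let $\hat p_I$ be their empirical law. We write $W(I)=|I|D(\hat p_I\|p)$, where $D$ is the Kullback–Leibler divergence and $W(\emptyset)=0$. We also write $W_n(A)=W(\{t\le n:x_t\in A\})$. Refining a partition cannot decrease the maximized likelihood, so
$$\Lambda_n(g)\le\sum_{A\text{ cell of }g}W_n(A).\tag{2}$$

We measure the size of a family as follows. Suppose that the states of each $g\in F$ are numbered $s_1(g),\dots,s_M(g)$, empty states being allowed. For $K\ge1$, we call $F$ a *$K$-bundle at time $n$* if, for every $i$ and every block $B$,
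$$c_{2n}\Big[\bigcup_{g\in F}s_i(g)\cap B\Big]\le K\Big(1+\min_{g\in F}c_n[s_i(g)\cap B]\Big).$$
Comparing sets with their union in this way is in the spirit of Alexander's capacity function [1].

**Example 1** *A single model whose nonempty cells have positive limiting frequencies is a $3$-bundle at all large times.*

**Theorem 1** *Under Assumptions 1 and 2, let $F\subset G$ be a union of $N$ $K$-bundles at time $n$, whose models have at most $M$ states. For all $T\ge2$ and all $u$,*
$$P\Big\{\max_{n\le n'\le2n}\ \max_{g\in F}\sum_{A\text{ cell of }g}\min(W_{n'}(A),T)\ge u\Big\}\le N(KT)^{CM}e^{-u}.\tag{3}$$
*Here $C$ depends only on $\beta$, $p_0$, $|\mathcal B|$ and the VC dimension. In particular, for $u\ge2$,*
$$P\Big\{\max_{n\le n'\le2n}\ \max_{g\in F}\Lambda_{n'}(g)\ge u\Big\}\le N(Ku)^{CM}e^{-u}.\tag{4}$$

Proof of Theorem 1: Eq. (4) follows from Eqs. (2) and (3) with $T=u$. By the union bound, it suffices to prove Eq. (3) for $N=1$. We use the following estimate of Shtarkov's sum [13], due to Cesa-Bianchi and Lugosi [3].

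**Lemma 1** *Let $\mathcal Q$ be a family of positive product distributions $Q=\prod_tQ_t$ on $Y^{2n}$. Let $\mathcal N(\epsilon)$ be its covering number in the metric given by*
$$\mathrm{dist}(Q,Q')^2=\sum_t\max_y\,(\log Q_t(y)-\log Q'_t(y))^2 .$$
*There is an absolute constant $C_0$ such that, for every $\epsilon>0$,*
$$\log\sum_{y^{2n}}\sup_{Q\in\mathcal Q}Q(y^{2n})\le\log\mathcal N(\epsilon)+C_0\int_0^\epsilon\sqrt{\log\mathcal N(\eta)}\,d\eta .$$

Number the cells $i=1,\dots,J$, where $J=M|\mathcal B|$, and let $p_i$ be the true law on cell $i$. A pair $(g,n')$ determines disjoint sets $I_1,\dots,I_J$, where $I_i$ consists of the $t\le n'$ with $x_t$ in cell $i$. Let $E_i$ be the union of the sets $I_i$ over all pairs. The bundle condition gives $|E_i|\le K(1+|I_i|)$ for every pair.

Step 1. We reduce Eq. (3) to a Shtarkov sum. A member of $\mathcal Q$ is specified by a pair $(g,n')$ and laws $q_i$ satisfying
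$$q_i\ge p_i/T,\qquad |I_i|\,\|q_i-p_i\|_1^2\le2T,\qquad q_i=p_i\ \text{ if }I_i=\emptyset.\tag{5}$$
It gives $y_t$ the law $q_i$ for $t\in I_i$, and the true law for all other $t\le2n$.

Given the data and $(g,n')$, put
$$q_i=p_i+\theta_i(\hat p_{I_i}-p_i),\qquad\theta_i=(1-1/T)\min\{1,T/W(I_i)\}$$
for nonempty $I_i$. These laws satisfy Eq. (5), because Pinsker's inequality gives $|I_i|\|q_i-p_i\|_1^2\le2\theta_i^2W(I_i)\le2T$. By concavity of the logarithm,
$$\sum_{t\in I_i}\log\frac{q_i(y_t)}{p_i(y_t)}\ge\theta_iW(I_i)\ge\min(W(I_i),T)-1 .$$
On the event in Eq. (3) we therefore have $\sup_Q Q(y^{2n})/P(y^{2n})\ge e^{u-J}$. By Markov's inequality, that event has probability at most
$$e^{J-u}\sum_{y^{2n}}\sup_{Q\in\mathcal Q}Q(y^{2n}).\tag{6}$$

Step 2. We cover $\mathcal Q$. Write $f_i=\log(q_i/p_i)$ and $h_i(t,y)=1[t\in I_i]f_i(y)$, and let $\|h\|^2=\sum_t\max_yh(t,y)^2$. The sets $I_i$ are disjoint, so for two members of $\mathcal Q$ at most two of the differences $h_i-h_i'$ are nonzero at each $t$. Hence
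$$\mathrm{dist}(Q,Q')^2\le2\sum_i\|h_i-h'_i\|^2.\tag{7}$$

The logarithm is $(T/p_0)$-Lipschitz on $[p_0/T,1]$. Eq. (5) thus gives $|E_i|\|f_i\|_\infty^2\le b^2$, where $b^2=4KT^3/p_0^2$. For nonempty $E_i$ it follows that
$$\|h_i-h_i'\|\le\sqrt{|E_i|}\,\|f_i-f_i'\|_\infty+b\sqrt{|I_i\triangle I_i'|/|E_i|}.$$

By Dudley's bound [8], for any probability measure and $0<\eta\le1$, a VC class can be divided into $(2/\eta)^{C}$ groups within which symmetric differences have measure at most $\eta$. We apply this with the uniform measure on $E_i$, both to the states and to the initial segments $\{t\le n'\}$. We also cut the range of $f_i$ into small cubes.

For $0<\epsilon\le1$, this divides the possible $h_i$ into $(2b/\epsilon)^C$ groups of diameter at most $\epsilon$. By Eq. (7),
$$\log\mathcal N(\epsilon\sqrt{2J})\le CJ\log(2b/\epsilon).$$

Step 3. Lemma 1 at radius $\sqrt{2J}$ bounds the logarithm of the sum in Eq. (6) by
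$$CJ\log(2b)+C_0\sqrt{2J}\int_0^1\sqrt{CJ\log(2b/\epsilon)}\,d\epsilon\le C'J\log(KT).$$
This proves Eq. (3).

Q.E.D.

## 3 Strong Consistency

From now on, $C$ and $c$ are positive constants that may change from line to line. They may depend on $G$ and on the true distribution, but never on $n$ or on a candidate model.

**Theorem 2** *Under Assumptions 1–3, fix the attribute sequence and suppose that the number of states is bounded over $G$. Suppose that $G$ is a union of $N_n$ $K_n$-bundles at each large time $n$, where $N_n$ is nondecreasing and $\log K_n=o(\log(N_n\log n))$. Then*
$$\limsup_{n\to\infty}\frac{\max_{g\in G}\Lambda_n(g)}{\log(N_n\log n)}\le1\quad a.s.$$
*Hence, if $a(n)\ge\xi\log(N_n\log n)$ with $\xi>1$, then a.s. $m(\hat g_n)\le m^*$ for all large $n$.*

Proof of Theorem 2: Apply Eq. (4) at time $\nu=2^i$ with $u=(1+2\epsilon)\log(N_\nu\log\nu)$. For large $i$ the probability is at most $(\log\nu)^{-1-\epsilon}$, which is summable in $i$. The Borel–Cantelli lemma gives the first claim, and Eq. (1) gives the second.

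Q.E.D.

**Corollary 1** *Under Assumptions 1 and 3, let $G$ be finite and let all nonempty cells have positive limiting frequencies. If $d(n)=2\xi\log\log n/(\beta-1)$ with $\xi>1$, then a.s. $\hat g_n$ is a minimal true model for all large $n$.*

Proof of Corollary 1: By Example 1, Theorem 2 applies with $N_n=|G|$. If $g$ is not true, then $\Lambda_n(g)/n$ has a negative limit by the strong law of large numbers, and Eq. (1) excludes $g$.

Q.E.D.

This is the conclusion of [15, Theorem 3] with the penalty divided by $\beta-1$. The saving in the finite case is not new in substance, since [9] shows that the constant in the law of the iterated logarithm for regular models is free of the dimension. Our main result concerns the two continuous families.

**Theorem 3** *Let $G$ be $G_1$ or $G_\infty$, and let Assumptions 1, 3 and 4 hold. Almost surely, for all large $n$ and all $g\in G$ with $m=m(g)\ge m^*$,*
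$$\Lambda_n(g)\le(m-m^*+1)\log\log n+C\log\log\log n\qquad(G=G_1),\tag{8}$$
$$\Lambda_n(g)\le\Big\lfloor\frac{m-m^*}2\Big\rfloor\log n+C(m+1)\log\log n\qquad(G=G_\infty).\tag{9}$$
*There is a constant $C_1$, depending on the true distribution, such that the selection is strongly consistent if, for large $n$,*
$$a(n)\ge\begin{cases}2\log\log n+C_1\log\log\log n&(G=G_1),\\[2pt] \frac12\log n+C_1\log\log n&(G=G_\infty).\end{cases}\tag{10}$$
*In that case, a.s. for all large $n$, $\hat g_n$ differs from a minimal true tree only by shifts of $O(\log n/n)$ in its thresholds.*

Proof of Theorem 3: The *grid* of a coordinate consists of $0$, $1$ and the thresholds of $g^*$ on that coordinate. A threshold is always compared with the grid of its own coordinate. As blocks we take the products of grid intervals, so all cells are boxes.

Let $\delta_0$ be one third of the smallest grid spacing. Define the *misfit* $\rho(g)$ as the least volume of $\{x:h(x)\ne P(\cdot|x)\}$ over functions $h$ that are constant on the leaves of $g$. We need three lemmas, which are proved in Appendices A, B and C.

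**Lemma 2** *Almost surely, for all large $n$:*

1. *$\frac12n\mu(A)-C\log n\le c_n[A]\le2n\mu(A)+C\log n$ for every box $A$;*
2. *$W_n(A)\le C\log n$ for every box $A$ on which $P(\cdot|x)$ is constant;*
3. *$\Lambda_n(g)\le C(m(g)+1)\log n-cn\rho(g)$ for every tree $g$.*

**Lemma 3** *Let $g\in G$ have $m$ splits, and let $(m+1)^r\delta_0^{-r}\rho(g)<\delta\le1$. Then at least $m^*$ splits of $g$ have thresholds within $\delta$ of the grid. If $m=m^*$, then $g$ is obtained from a minimal true tree by shifting each threshold by at most $\delta$.*

In particular, $\rho(g)\ge c$ whenever $m(g)<m^*$. Also, minimal true trees have their thresholds on the grid, so there are finitely many of them.

Let $F(m,\delta)$ be the set of trees in $G$ with $m$ splits, at least $m^*$ of which have thresholds within $\delta$ of the grid.

**Lemma 4** *For $n\ge3$, $m\ge m^*$ and $\delta\ge3/n$, the set $F(m,\delta)$ can be divided into $N$ groups, where*
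$$N\le\begin{cases}C(\log n)^{m-m^*}(\log (n\delta))^{m^*}&(G=G_1),\\[2pt] (C\log n)^m(n\delta)^{m^*}n^{\lfloor(m-m^*)/2\rfloor}&(G=G_\infty).\end{cases}$$
*The trees of a group have the same shape. For each group, leaf and block there are possibly empty boxes $A^-$ and $A^+$ such that the corresponding cell $A$ of every tree in the group satisfies*
$$A^-\subset A\subset A^+,\qquad\mu(A^+)\le C(\mu(A^-)+1/n).\tag{11}$$

Step 1. We restrict the candidates. Let $\nu=2^i\le n\le2\nu$ with $i$ large. For Eqs. (8) and (9), only trees with $\Lambda_n(g)\ge0$ matter. By Lemma 2(3) and Lemma 3, such a tree with $m\ge m^*$ splits lies in $F(m,\delta)$, where
$$\delta=C(m+1)^{r+1}\frac{\log\nu}{\nu}.$$
(For $\delta>1$ this is trivial.) We divide this nonrandom set into groups by Lemma 4, applied with $\nu$ in place of $n$. Theorem 1 will be used conditionally on the attributes.

Step 2. We prove Eq. (9). By Eq. (11) and Lemma 2(1),
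$$c_{2\nu}[A^+]\le C(c_\nu[A^-]+\log\nu).$$
So each group is a $K$-bundle at time $\nu$ with $K=C\log\nu$. By Lemma 2(2), truncation at $T=C\log\nu$ changes no $W_n(A)$. The number of groups is at most $\nu^{\lfloor(m-m^*)/2\rfloor}(\log\nu)^{C(m+1)}$.

In Eq. (3) take
$$u=\lfloor(m-m^*)/2\rfloor\log\nu+C'(m+1)\log\log\nu .$$
If $C'$ is large, the probability is at most $(\log\nu)^{-2(m+1)}$. This is summable over all $m$ and all large $i$. The Borel–Cantelli lemma and Eq. (2) give Eq. (9).

Step 3. We prove Eq. (8). Now $m<2^r$, so there are at most $(\log\nu)^C$ boxes $A^\pm$. Apply the binomial bounds of Eq. (15) in Appendix A to these boxes, with $u=C\log\log\nu$. The Borel–Cantelli lemma shows that a.s., for all large $i$,
$$c_{2\nu}[A^+]\le C(c_\nu[A^-]+\log\log\nu).$$
We may thus take $K=C\log\log\nu$. The number of groups is at most $C(\log\nu)^{m-m^*}(\log\log\nu)^{m^*}$.

In Eq. (4) take
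$$u=(m-m^*+1)\log\log\nu+C'\log\log\log\nu .$$
If $C'$ is large, the probability is $O(1/(i\log^2i))$, which is summable. This proves Eq. (8).

Step 4. We prove consistency. Let $F_n^*$ be the set of trees obtained from minimal true trees by shifting each threshold by at most $\delta_n=C_2\log n/n$. We claim that, for a suitable $C_2$ and every penalty allowed by Assumption 3, a.s. for all large $n$,
$$m(\hat g_n)\le m^*\ \Longrightarrow\ \hat g_n\in F_n^*.\tag{12}$$
Indeed, trees with $m(g)<m^*$ have $\Lambda_n(g)\le-cn$, so they are excluded by Eq. (1) and $a(n)=o(n)$. If $m(\hat g_n)=m^*$, then Eq. (1) and Lemma 2(3) give $\rho(\hat g_n)\le C\log n/n$, and Lemma 3 applies.

Finally, for $m>m^*$ we have $m-m^*+1\le2(m-m^*)$ and $m+1\le(m^*+2)(m-m^*)$. If $C_1$ is large, Eqs. (8)–(10) therefore give $\Lambda_n(g)<(m-m^*)a(n)$ for all such trees. By Eq. (1), none of them is selected.

Q.E.D.

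## 4 Minimality of the Penalties

The leading constants in Eq. (10) cannot be lowered.

**Theorem 4** *Let Assumptions 1, 3 and 4 hold.*

1. *Let $G=G_\infty$, and suppose that $\omega_n=\frac12\log n+\frac{\beta-1}4\log\log n-a(n)\to\infty$. Then $P\{m(\hat g_n)>m^*\}\to1$.*
2. *Let $G=G_1$ and $m^*<2^r-1$, and suppose that $\limsup_n a(n)/\log\log n<2$. Then a.s. $m(\hat g_n)>m^*$ for infinitely many $n$.*

Proof of Theorem 4: By Eq. (12), it suffices to show that no member of $F_n^*$ minimizes $L$, with probability tending to one in part 1 and infinitely often in part 2.

Step 1. We compute the gain from isolating a few examples. Let $U_n$ be the set of points having some coordinate within $\delta_n$ of a grid value other than $0$ and $1$. By Lemma 2(1), $c_n[U_n]=O(\log n)$.

Let $s$ be a leaf of $g\in F_n^*$. Let $s^*$ be the corresponding leaf of the minimal true tree, and let $p$ be the true law on $s^*$. The sets $s$ and $s^*$ agree outside $U_n$. By Lemma 2 and Pinsker's inequality, the empirical law $\hat p_s$ on $s$ satisfies, uniformly in $g$,
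$$\|\hat p_s-p\|_1=O(\sqrt{\log n/n}).\tag{13}$$

Suppose that $g'$ is obtained by splitting $s$ further, and that one new leaf holds exactly the examples with indices in $I$. Suppose also that these examples lie in $s^*$ and that $|I|\le n^{1/3}$. The increase in log-likelihood is a sum of nonnegative terms, one for each new leaf. Keeping one term and using Eq. (13), we obtain
$$\Lambda_n(g')-\Lambda_n(g)\ge|I|\,D(\hat p_I\|\hat p_s)=W(I)+o(1).\tag{14}$$

Step 2. We prove part 1 by means of the following lemma, proved in Appendix D.

**Lemma 5** *Consider $N$ i.i.d. classes with a positive law $p$, where $N$ is large, and let $0\le\omega\le\frac12\log N$. With probability at least $1-C/N-\exp(-ce^{\omega})$, some set $I$ of at most $C\log N$ consecutive indices satisfies*
$$W(I)\ge\log N+\frac{\beta-1}2\log\log N-\omega-C .$$

Condition on the attributes, and fix a minimal true tree and a leaf $s^*$ of it. List the examples in $s^*\setminus U_n$ in increasing order of their first coordinates, which are a.s. distinct. The list has length between $cn$ and $n$.

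Apply Lemma 5 with $\omega=\min(\omega_n,\log\log n)$. With probability tending to one, some segment $I$ of the list has length at most $C\log n$ and satisfies
$$W(I)\ge\max\{2a(n)+\omega_n-C,\ \tfrac12\log n\}.$$

The first coordinates of the examples in $U_n$ fall into $O(\log n)$ gaps of the list. Only $O(\log^3n)$ segments of length at most $C\log n$ span such a gap. By Eq. (16) in Appendix A, each of them has $W\ge\frac12\log n$ with probability at most $(C\log n)^\beta n^{-1/2}$. So, with probability tending to one, $I$ spans no such gap.

Two splits on the first coordinate then isolate exactly $I$ inside $s$, for every $g\in F_n^*$ derived from the fixed tree. By Eq. (14), they gain more than their price $2a(n)$. There are finitely many minimal true trees, so part 1 follows.

Step 3. For part 2, we first make the best member of $F_n^*$ essentially independent of the examples that we shall isolate. Let $R$ be a large integer, and consider the times $n=R^l$. Put
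$$\mathcal D=\{t:\min_jx_t(j)\le t^{-3/4}\}.$$
We have $P\{t\in\mathcal D\}\le Ct^{-3/4}$ and, for large $n$, $P\{t\in\mathcal D,\ x_t\in U_n\}\le Ct^{-3/4}\delta_n$. By Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $l$, the set $\mathcal D\cap[1,n]$ has at most $n^{1/3}$ elements, and none of them has $x_t\in U_n$.

Let $\tilde\Lambda_n$ be $\Lambda_n$ computed without the examples in $\mathcal D$. Eq. (13) holds both with and without them. At either maximizer, each deleted example therefore contributes $O(\sqrt{\log n/n})$ to the log-likelihood ratio. Hence $\tilde\Lambda_n-\Lambda_n=o(1)$ uniformly on $F_n^*$.

Let $\tilde g_l$ maximize $\tilde\Lambda_n$ over $F_n^*$, with ties broken by a fixed rule. Then
$$\Lambda_n(\tilde g_l)\ge\max_{g\in F_n^*}\Lambda_n(g)-o(1).$$
Since $m^*<2^r-1$, the path to some leaf $s$ of $\tilde g_l$ leaves a coordinate $j$ untested. The resulting pair $(s^*,j)$ depends on $l$ and takes finitely many values. It is determined by the attributes and the classes outside $\mathcal D$.

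Step 4. For integers $i$ with $3l/4\le i\le7l/8$, define
$$I_{l,i}=\{t\le R^l:\ x_t\in s^*,\ x_t(j)\le R^{-i}\},$$
$$I'_{l,i}=\{t\in I_{l,i}:\ t>R^{l-1},\ x_t(j)>R^{-i-1}\}.$$
These sets lie in $\mathcal D$, and the $I'_{l,i}$ are pairwise disjoint. For large $l$, Lemma 2(1) gives $|I_{l,i}|\ge cn^{1/8}$ and $|I_{l,i}\setminus I'_{l,i}|\le C|I_{l,i}|/R$, with $C$ independent of $R$.

Fix $y\in Y$, and put $\sigma^2=p(y)(1-p(y))$ and $S(I)=\sum_{t\in I}(1[y_t=y]-p(y))$. Choose $\epsilon>0$ with $\limsup_n a(n)/\log\log n<2-2\epsilon$. Given the attributes and the classes outside $\mathcal D$, the events
$$S(I'_{l,i})\ge\sigma\sqrt{(4-2\epsilon)|I'_{l,i}|\log l}$$
are independent. By the moderate deviation estimate for the binomial law, they have probability $l^{-2+\epsilon+o(1)}$, uniformly in $i$. There are about $l/8$ values of $i$, so the probabilities have infinite sum. Hence a.s. infinitely many of these events occur.

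Next apply Hoeffding's inequality, given the attributes only, to every possible pair $(s^*,j)$. With the Borel–Cantelli lemma it shows that a.s., for all large $l$ and all $i$,
$$|S(I_{l,i}\setminus I'_{l,i})|\le2\sqrt{|I_{l,i}\setminus I'_{l,i}|\log l}.$$
If $R$ is large enough, it follows that $S(I_{l,i})\ge\sigma\sqrt{(4-3\epsilon)|I_{l,i}|\log l}$ for infinitely many $(l,i)$.

Merging the classes other than $y$ can only decrease the divergence. The binary divergence of $p(y)+\eta$ from $p(y)$ increases with $\eta>0$ and is asymptotic to $\eta^2/(2\sigma^2)$ as $\eta\to0$. Since $\log l/\log\log n\to1$, we obtain, infinitely often,
$$W(I_{l,i})\ge(2-2\epsilon)\log\log n .$$

Split the leaf $s$ of $\tilde g_l$ at $x(j)\le R^{-i}$. The new tree belongs to $G_1$, and by Step 3 its new left leaf holds exactly the examples in $I_{l,i}$. By Eq. (14) and Step 3, its criterion is smaller than that of every member of $F_n^*$.

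Q.E.D.

**Corollary 2** *Under Assumptions 1, 3 and 4 with $G=G_\infty$, the MDL penalty $d(n)=\log n$ is strongly consistent if $\beta\ge3$. If $\beta=2$, it selects too large a tree with probability tending to one.*

Proof of Corollary 2: Put $a(n)=\frac{\beta-1}2\log n$ in Theorems 3 and 4.

Q.E.D.

## Appendix A: Proof of Lemma 2

For a binomial variable $Z$ with mean $\lambda$, we have $Ee^Z\le e^{2\lambda}$ and $Ee^{-Z}\le e^{-\lambda/2}$. Hence
$$P\{Z\ge2\lambda+u\}\le e^{-u},\qquad P\{Z\le\lambda/2-u\}\le e^{-u}.\tag{15}$$
Apply this with $u=C\log n$ to the at most $(n+1)^{2r}$ boxes whose endpoints are multiples of $1/n$. Every box lies between two such boxes whose measures differ by $O(1/n)$. The Borel–Cantelli lemma gives part 1.

The method of types gives
$$P\{W(I)\ge u\}\le(|I|+1)^\beta e^{-u}.\tag{16}$$
Boxes cut out at most $(n+1)^{2r}$ subsets of $n$ given attributes, so part 2 follows in the same way.

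For part 3, let $A$ be a cell in the leaf $s$ with $c_n[A]>0$. Let $p_A$ be its true law and $\hat p_A$ its empirical law. Its contribution to $\Lambda_n(g)$ is $W_n(A)-c_n[A]D(\hat p_A\|\hat p_s)$. By Pinsker's inequality,
$$\|p_A-\hat p_s\|_1^2\le4D(\hat p_A\|p_A)+4D(\hat p_A\|\hat p_s).$$
The contribution is thus at most $2W_n(A)-\frac14c_n[A]\|p_A-\hat p_s\|_1^2$.

On $s$, let $h$ be the value of $P(\cdot|x)$ nearest to $\hat p_s$. There are finitely many such values, so $p_A\ne h$ implies $\|p_A-\hat p_s\|_1\ge c$. The cells with $p_A\ne h$ have total volume at least $\rho(g)$. Summing over the at most $(m(g)+1)|\mathcal B|$ cells and using parts 1 and 2 gives part 3.

Q.E.D.

## Appendix B: Proof of Lemma 3

Step 1. We replace the cube by finitely many points. In each grid interval $(\gamma,\gamma']$ of each coordinate, choose three open subintervals free of thresholds of $g$:

- a *central* one in the middle third, of length at least $\delta_0/(m+1)$;
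- two *marginal* ones, in $(\gamma,\gamma+\delta\delta_0)$ and in $(\gamma'-\delta\delta_0,\gamma')$, each of length at least $\delta\delta_0/(m+1)$.

Let $h$ attain $\rho(g)$. A product of these intervals with at most one marginal factor lies in a single cell and has volume larger than $\rho(g)$. Therefore $h=P(\cdot|x)$ on it.

Pick one point in each chosen interval. Let $Z$ be the product of the sets of central points, so that $Z$ has one point in each block. Two points of $Z$ are *adjacent* if they differ in only one coordinate and are consecutive there. A split $v$ is *active* if it separates two adjacent points of $Z\cap B_v$ that have different true laws.

Step 2. We show that at least $m^*$ splits are active. For each node $v$ with $Z\cap B_v\ne\emptyset$, we construct a tree $g_v$ on $Z\cap B_v$ with the following properties:

- The true law is constant on each of its leaves.
- It has no more splits than there are active splits at or below $v$.
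- If $G=G_1$, it repeats no coordinate on a path and tests only coordinates tested at or below $v$.

Splits with no point of $Z$ on one side are always deleted, together with their empty branches.

At a leaf take the trivial tree, which works by Step 1. At a split with no point of $Z$ on one side, take the tree of the other child. Otherwise, let $g_L$ and $g_R$ be the trees of the two children, and let $j$ be the coordinate of $v$. If $v$ is active, join $g_L$ and $g_R$ by $v$.

If $v$ is inactive, the last layer of points on its left and the first layer on its right carry the same true laws. There are two cases.

- Suppose that $g_L$ does not test $j$, as is always the case for $G_1$. Then the true law on the left part does not depend on $x(j)$, and it equals the law on the first right layer. So $g_R$ serves for both parts.
- Otherwise, let $t$ be the largest threshold of $g_L$ on coordinate $j$. By the same reasoning, $g_R$ serves for all points with $x(j)>t$. Split first at $t$, and use $g_R$ on the right and $g_L$ on the left. The old split at $t$ in $g_L$ now has an empty side and is deleted.

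In both cases we use no more splits than $g_L$ and $g_R$ have together. This completes the construction.

In the tree obtained at the root, move each threshold to the grid value that separates the central points in the same way. The result is a true tree in $G$, so it has at least $m^*$ splits.

Step 3. We assign to the active splits distinct splits near the grid. Let $v$ be active, with witnesses $z,z'$ such that $z(j)<\gamma<z'(j)$ for a grid value $\gamma$. Replace their $j$-th coordinates by the marginal points on the two sides of $\gamma$.

The two new points lie in $B_v$, and by Step 1 they have different values of $h$. Hence some split $\psi(v)$, at or below $v$, separates them. It tests $j$, and its threshold is within $\delta\delta_0$ of $\gamma$.

Suppose that $\psi(v)=\psi(v')$ with $v\ne v'$. Then $v$ and $v'$ have the same $j$ and $\gamma$, and one of them, say $v'$, lies strictly below the other. Since $t_v$ separates $z(j)$ from $z'(j)$, the $j$-th side of $B_{v'}$ cannot contain both numbers. But these are also the $j$-th coordinates of the witnesses for $v'$, a contradiction. So $\psi$ is injective, and the first claim follows.

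If $m=m^*$, then every split is active and every threshold is within $\delta\delta_0$ of a grid value. Moving the thresholds to these values does not change the partition of $Z$. It therefore yields a true tree with $m^*$ splits.

Q.E.D.

## Appendix C: Proof of Lemma 4

We round each threshold on a scale set by its surroundings, as is customary for scan statistics [2].

Two splits on the same coordinate are *neighbours* if one is an ancestor of the other and supplies an endpoint of the corresponding side of the other's box. Each split has at most two neighbours among its ancestors, so there are at most $2m$ neighbouring pairs. If both endpoints of a side of a leaf are thresholds, their splits are neighbours.

Let $w_v^0$ be the least distance from $t_v$ to the grid or to the threshold of a neighbour, and put $w_v=\max(w_v^0,1/n)$. Let $\epsilon_v$ be the power of two in $(w_v/8,w_v/4]$. Let $\Delta_v$ be the dyadic interval of length $\epsilon_v$ that contains $t_v$. Two trees are in the same group if they agree in

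- their shape, including the coordinates tested;
- the grid value, or open grid interval, in which each threshold lies;
- all the intervals $\Delta_v$.

Step 1. We verify Eq. (11). Whether a given cell is empty is the same throughout a group. Take a nonempty cell of one tree in the group, with side lengths $\lambda_1,\dots,\lambda_r$.

An endpoint of its $j$-th side is either a grid value common to the group, or a threshold $t_v$ with $w_v\le\max(\lambda_j,1/n)$. Within the group, the endpoint therefore moves by at most $\frac14\max(\lambda_j,1/n)$. Enlarge and shrink each side by this amount at both ends, inside the cube, to obtain $A^+$ and $A^-$.

If all $\lambda_j\ge1/n$, the volumes of $A^+$ and $A^-$ differ by a factor of at most $3^r$. Otherwise $A^+$ has volume $O(1/n)$. Assumption 4 now gives Eq. (11).

Step 2. We count the groups for $G_\infty$. Mark $m^*$ splits whose thresholds are within $\delta$ of the grid. Draw an arrow from each unmarked $v$ to a neighbour, or to the grid, at distance $w_v^0$.

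The shape, the positions relative to the grid and the marks can be chosen in at most $C^m$ ways. By the arithmetic–geometric mean inequality, the arrows can be chosen in at most $\prod_v(1+\deg v)\le5^m$ ways, where $\deg v$ is the number of neighbours. The lengths $\epsilon_v$ can be chosen in at most $(C\log n)^m$ ways. Given all these, we count the choices of $\Delta_v$.

- If $v$ is marked, there are at most $Cn\delta$ choices, since $\epsilon_v>1/(8n)$.
- If $v$ points to the grid, there are at most $C$ choices, since $t_v$ is within $8\epsilon_v$ of it.
- If $v$ points to $v'$, then $w_{v'}\le w_v$, because the neighbour relation is symmetric. Hence $\epsilon_{v'}\le\epsilon_v$, and also $|t_v-t_{v'}|<8\epsilon_v$. Once $\Delta_{v'}$ is known, there are at most $C$ choices.

Following the arrows from any unmarked split leads to a marked split, to the grid, or into a cycle. In each cycle we specify one $\Delta_v$ outright, in at most $8n$ ways. The three rules above then account for all the other splits.

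The cycles are disjoint, and each contains at least two unmarked splits. So there are at most $\lfloor(m-m^*)/2\rfloor$ of them. Multiplying the numbers of choices gives the bound for $G_\infty$.

Step 3. In $G_1$ we have $m<2^r$, and there are no neighbours. Each $\Delta_v$ thus has at most $C$ choices once $\epsilon_v$ is known. The length $\epsilon_v$ has at most $C\log n$ possible values, and at most $C\log(n\delta)$ if $v$ is marked. This gives the bound for $G_1$.

Q.E.D.

## Appendix D: Proof of Lemma 5

We combine a mixture martingale (Robbins [12]) with repeated sequential tests (Page [11]). Extend the classes to an infinite i.i.d. sequence. Let $\pi$ be the uniform distribution on a closed ball that lies in the relative interior of the probability simplex and does not contain $p$. Put
$$M_\ell=\int\prod_{t\le\ell}\frac{q(y_t)}{p(y_t)}\,\pi(dq).$$
This is a martingale with $M_0=1$ and $M_{\ell+1}\le M_\ell/p_{\min}$, where $p_{\min}=\min_yp(y)$.

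Let $u=\log N-\omega$, and let $\tau$ be the first $\ell$ with $M_\ell\notin(\frac12,e^u)$. We call this trial a *success* if $M_\tau\ge e^u$.

By compactness, there is an $\epsilon>0$ such that $M_\ell\le e^{-\epsilon\ell}$ whenever the empirical law of $y_1,\dots,y_\ell$ is within $\epsilon$ of $p$. Hoeffding's inequality then gives $P\{\tau>\ell\}\le Ce^{-c\ell}$, uniformly in $u$. The stopped martingale is bounded, so
$$1=EM_\tau\le\tfrac12+p_{\min}^{-1}e^u\,P\{\text{success}\}.$$
A trial therefore succeeds with probability at least $ce^{-u}$.

On success, $\tau\ge u/\log(1/p_{\min})\ge c\log N$. With $I=\{1,\dots,\tau\}$, Pinsker's inequality and a Gaussian integral give
$$e^u\le M_\tau=e^{W(I)}\int e^{-\tau D(\hat p_I\|q)}\,\pi(dq)\le Ce^{W(I)}\tau^{-(\beta-1)/2}.$$
Hence $W(I)\ge u+\frac{\beta-1}2\log\log N-C$.

Now run $\lfloor c'N\rfloor$ trials one after another, where $c'$ is small enough that $c'E\tau\le\frac12$ for all $u$. The trials are i.i.d. By Chebyshev's inequality and the tail bound on $\tau$, with probability at least $1-C/N$ they use at most $N$ classes in total and at most $C\log N$ classes each. The probability that all of them fail is at most $\exp(-cNe^{-u})=\exp(-ce^\omega)$.

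Q.E.D.

## References

[1] K. S. Alexander, "Rates of growth and sample moduli for weighted empirical processes indexed by sets", *Probab. Theory Related Fields*, vol. 75, 1987.

[2] E. Arias-Castro, D. L. Donoho and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods", *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[3] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors", *Machine Learning*, vol. 43, 2001.

[4] S. Chatterjee and S. Goswami, "Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees", *Ann. Statist.*, vol. 49, 2021.

[5] E. Csáki, "The law of the iterated logarithm for normalized empirical distribution function", *Z. Wahrsch. Verw. Gebiete*, vol. 38, 1977.

[6] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator", *Ann. Statist.*, vol. 28, 2000.

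[7] D. A. Darling and P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables", *Duke Math. J.*, vol. 23, 1956.

[8] R. M. Dudley, "Central limit theorems for empirical measures", *Ann. Probab.*, vol. 6, 1978.

[9] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties", *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[10] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression", *J. Roy. Statist. Soc. Ser. B*, vol. 41, 1979.

[11] E. S. Page, "Continuous inspection schemes", *Biometrika*, vol. 41, 1954.

[12] H. Robbins, "Statistical methods related to the law of the iterated logarithm", *Ann. Math. Statist.*, vol. 41, 1970.

[13] Y. M. Shtarkov, "Universal sequential coding of single messages", *Probl. Inform. Transm.*, vol. 23, 1987.

[14] D. Siegmund and E. S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point", *Ann. Statist.*, vol. 23, 1995.

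[15] J. Suzuki, "On the error probability of model selection for classification", *Proc. Sixth Int. Workshop on Artificial Intelligence and Statistics*, PMLR R1, pp. 513–520, 1997.

[16] J. Suzuki, "On strong consistency of model selection in classification", *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[17] R. van Handel, "On the minimal penalty for Markov order estimation", *Probab. Theory Related Fields*, vol. 150, 2011.

[18] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret, "Optimal change-point detection and localization", arXiv:2010.11470, 2020.

[19] Z. Xu, S. Ghosh and Y. S. Tan, "On the statistical optimality of optimal decision trees", arXiv:2603.05340, 2026.

[20] Y.-C. Yao, "Estimating the number of change-points via Schwarz' criterion", *Statist. Probab. Lett.*, vol. 6, 1988.

[21] C. Zheng, I. A. Eckley and P. Fearnhead, "Consistency of a range of penalised cost approaches for detecting multiple changepoints", arXiv:1911.01716, 2019.
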